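# Tracking the Full Spread of Susceptible-Infected Cascades in Sparse Networks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the full spread of a network cascade can be followed in real time from noisy diagnostic tests. The cascade is a Susceptible-Infected process on a known connected network of bounded degree, with known heterogeneous rates that are bounded above and below. Each vertex is tested with probability $p$ in each round, and the error is the average number of rounds in which a vertex is misclassified. We show that the optimal error is determined, up to constants, by the rate-distortion function of the infection times. Our main result is a cube-root law: on *every* such network with $n$ vertices, the optimal error is $O(p^{-1/3}\log^2(1/p)+\log n/(np))$, and on long paths it is $\Omega(p^{-1/3})$. The upper bound improves with volume growth, and in large boxes of $\mathbb Z^d$ with equal rates its exponent drops to $2/(3d+3)+o(1)$. If the source is known and tests are chosen adaptively, then for $C\log^2 n\le r\le n$ a polynomial-time procedure tracks every vertex to within $O(r)$ rounds, with high probability, using $(1+n/r^2)\,\mathrm{polylog}\,n$ tests in total. On long paths, order $n/r^2$ tests are necessary.

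## I. Introduction

A response to an epidemic or a malware outbreak depends on knowing which nodes are affected *now*. This knowledge must be kept up for as long as the cascade spreads, and it usually comes from tests that are scarce and unreliable.

Sridhar, Routtenberg and Poor [1] studied the start of this task for Susceptible-Infected (SI) cascades in networks of bounded degree. Their procedure stops early, estimates the source, and outputs a neighborhood of the estimate that contains the cascade. It relies on the fact that the cascade lies between two neighborhoods of the source whose radii grow linearly in time. The gap between these radii also grows linearly, so this description becomes less accurate as the cascade continues. The authors asked for optimal estimators of the source and of the full spread in general networks, and for estimators that choose adaptively whom to test.

We address both questions for the full spread, over the entire course of the cascade. Suppose that each vertex is tested with probability $p$ per round. The tests of a single vertex date its infection only to within about $1/p$ rounds. Bounds on the speed of the cascade help, but cannot guarantee an error below $p^{-1/2}$ (Remark 1). We prove that for SI cascades with known, bounded rates, the optimal average error over large networks of bounded degree is $p^{-1/3}$ in the worst case, up to a factor $\log^2(1/p)$. Thus no such network is substantially harder to monitor than a path. We also obtain:

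- a characterization of the optimal error, up to constants, for every network and cascade law (Theorem 1);
- a bound in terms of covering numbers, and networks on which it is sharp up to logarithms (Theorems 2 and 3);
- a smaller exponent in large boxes of homogeneous lattices (Theorem 4);
- polynomial-time procedures that lose powers of $\log n$ but control individual vertices. One uses random tests and, if the source is unknown, exempts a neighborhood of the source (Theorem 5). The other needs the source, and uses a number of adaptive tests that is nearly optimal in the worst case (Theorem 6).

The exponent is easy to explain on a path. The time to cross $r^2$ edges is predictable to within $r$, so one number per $r^2$ vertices describes the cascade with accuracy $r$. An error of size $r$ in this number changes the law of about $pr^3$ tests, and is therefore noticed once $r\gg p^{-1/3}$.

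In a general network, exponentially many routes compete to reach each vertex. A union bound over the routes costs powers of $\log n$, which is useless for fixed $p$. We record the infection times at checkpoints chosen from the realized infection tree. This choice biases the edge delays, and our main technical step (Proposition 1) shows that the bias is harmless when no edge carries too many routes.

### A. Related work

The closest works are [1] and [2], which use the same observation model and produce one estimate at a stopping time. Quickest detection of a cascade is studied in [3], and source estimation from a noiseless snapshot in [4]. Infection states and times have been estimated by belief propagation [5], [6]. In particular, Ghio et al. [6] study the error in infection times numerically on random regular graphs. Watkins et al. [7] give exact filters when the observed nodes form a suitable vertex cover, and Hoffmann and Caramanis [8] quantify the cost of noisy states for curing an epidemic. Bayesian tracking of a single diffusing target is studied in [9]. We are not aware of earlier minimax rates for tracking an SI cascade.

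Theorem 1 adapts two classical ideas: the link between causal estimation and mutual information [10], and covering bounds on mutual information [11]. Controlling selection bias by information follows [12]. Proposition 1 combines that idea with Talagrand's transportation inequality [13] and Moreau's proximal map [14]. Hitting long shortest paths with random vertices is due to Ullman and Yannakakis [15]. The averaging of increments in Appendix E is in the spirit of Hoffman's use of Busemann functions [16].

### B. Paper organization

Section II fixes notation, and Section III describes the models and procedures. The results are stated in Section IV, and Section V lists open problems. All proofs are in the appendices.

## II. Notation

Except in Theorem 4, $G=(V,E)$ is a connected graph with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge3$. The graph distance is $\operatorname{dist}$. We write $\mathcal N_v(r)$ for the set of vertices within distance $r$ of $v$, so $|\mathcal N_v(r)|\le2\Delta^r$. Paths are self-avoiding and may consist of one vertex. For a path $P$ and $x\in\mathbb R^E$, $|P|$ is the number of edges and $x(P)=\sum_{e\in P}x_e$.

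The Euclidean norm is $\|\cdot\|$, and $\triangle$ is the symmetric difference. Entropy, differential entropy, mutual information and relative entropy are $H$, $h$, $I$ and $\mathrm{KL}$, all in nats. Unless stated otherwise, the positive constants $c,C$ depend only on $\Delta$ and on the parameters $\lambda_{\min},\lambda_{\max},\epsilon$ introduced below. They may change from one occurrence to the next.

## III. Models and Methods

### A. Cascade model

Each edge has a known rate $\lambda_e\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. We use the first passage representation of the SI process [1], [17]. Let $X_e\sim\mathrm{Exp}(\lambda_e)$ be independent, and let $T(u,w)$ be the minimum of $X(P)$ over paths from $u$ to $w$. The source $v^*$ is independent of $X$ and has an arbitrary known prior. Define
$$\tau_w=T(v^*,w),\qquad \sigma_w=\lceil\tau_w\rceil,\qquad \mathcal C(t)=\{w:\tau_w\le t\}.$$
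Thus $\sigma_w$ is the first round in which $w$ is infected. Almost surely, the minimizing paths from $v^*$ are unique and form a spanning tree $\mathcal T$ rooted at $v^*$. The words *ancestor* and *depth* refer to this infection tree.

### B. Observation model

In each round $t=0,1,2,\dots$, each vertex $w$ is tested with probability $p\in(0,1]$. If it is not tested, then $Y_w(t)=0$. A correct test returns $Y_w(t)=1$ when $w\in\mathcal C(t)$ and $Y_w(t)=-1$ otherwise. Each test has the wrong sign with a fixed probability $\epsilon\in(0,1/2)$. All selections and errors are independent.

In the *adaptive* model, the observer uses past results to choose which vertices to test in each round.

### C. Tracking the full spread

A *tracker* outputs in each round a set $\widehat{\mathcal C}(t)$, based on the signals up to round $t$ and on independent randomness. Its error is
$$\mathrm{Err}=\frac1n\sum_{t\ge0}\mathbb E\,\big|\widehat{\mathcal C}(t)\,\triangle\,\mathcal C(t)\big|.$$
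Let $\mathrm{Err}^*(p)$ be the smallest error under random testing. It is attained by the *Bayes tracker*, which outputs the vertices whose posterior probability of infection exceeds $1/2$.

The rate-distortion function of the cascade is
$$R(D)=\frac1n\inf\big\{I(\sigma;\hat\sigma):\ \mathbb E\|\sigma-\hat\sigma\|_1\le nD\big\},$$
where $\hat\sigma\in\mathbb Z_{\ge0}^V$ ranges over random vectors jointly distributed with $\sigma$. Set
$$\Psi(p)=\inf_{D\ge0}\{D+R(D)/p\}.$$

### D. Two explicit procedures

We do not know how to compute the Bayes tracker efficiently, so we also give two polynomial-time procedures. Fix a target accuracy $r\in\mathbb N$. Let $L=\lfloor cr^2/\log^2n\rfloor$, and let $\gamma\ge3$ be an integer constant. The constants are chosen in Appendix F.

Both procedures begin by simulating one independent copy $\widetilde X$ of the edge weights. Let $\widetilde T(u,w)$ be the minimum of $\widetilde X(P)$ over paths from $u$ to $w$ with $|P|\le2L$, or $\infty$ if there is no such path. The Bellman–Ford algorithm computes these numbers.

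**The lens scan (random tests).** For $v,w$ with $\widetilde T(v,w)<\infty$, define the *lens*
$$\Lambda(v,w)=\{u:\widetilde T(v,u)+\widetilde T(u,w)\le\widetilde T(v,w)+5\gamma r\}.$$
It consists of the vertices on nearly optimal routes from $v$ to $w$. For each integer $0\le\theta\le n^2$, define the score
$$Z(v,w,\theta)=\sum_{u\in\Lambda(v,w)}\ \sum_{j=r}^{2r-1}Y_u\big(\theta+\lceil\widetilde T(v,u)\rceil+j\big).$$
As in [1], the score counts net positive tests. Here they are counted just behind a front that leaves $v$ at time $\theta$. The triple $(v,w,\theta)$ *fires* if $pr|\Lambda(v,w)|\ge C\log n$ and $Z(v,w,\theta)>0$. We put $w$ in $\widehat{\mathcal C}(t)$ if some triple $(v,w,\theta)$ with $\theta+\widetilde T(v,w)+6\gamma r\le t$ fires. The score of such a triple uses only signals collected by round $t$.

**The sentinel procedure (adaptive tests, known source).** Cover $V$ by $N$ neighborhoods of radius $r$. Make each center a *sentinel* independently with probability $\min\{1,Cr\log n/L\}$. Sentinels receive time stamps $\theta(v)$ as the procedure runs. Initially only the source is stamped, with $\theta(v^*)=0$. The forecast for $w$ in round $t$ is
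$$f_t(w)=\min\{\theta(v)+\widetilde T(v,w):\ v\text{ is stamped and }\theta(v)\le t\},$$
and the output is $\widehat{\mathcal C}(t)=\{w:f_t(w)\le t+4\gamma r\}$.

Whenever $t$ is a multiple of $r$, we *check* each unstamped sentinel in $\widehat{\mathcal C}(t)$, unless it has already been checked $4\gamma+2$ times. A check tests the sentinel in $\lceil C\log n\rceil\le r$ consecutive rounds starting at $t$. If a majority of these tests are positive, the sentinel receives the stamp $t+r$.

## IV. Performance analysis

### A. Optimal error under random testing

Our first result reduces tracking to data compression. It uses neither the graph nor the SI dynamics.

**Theorem 1.** *Let $V$ be a finite set, let $\sigma\in\mathbb Z_{\ge0}^V$ have any law with finite mean, and let $\mathcal C(t)=\{w:\sigma_w\le t\}$. Then*
$$c\,\Psi(p)-1\le\mathrm{Err}^*(p)\le C\,\Psi(p),$$
*where $c,C$ depend only on $\epsilon$.*

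The main result bounds this quantity for SI cascades.

**Theorem 2.** *Let $r\ge2$ and $N\le n$ be integers such that $V$ is covered by $N$ neighborhoods of radius $r$. Let $\ell=\log(nr/N)$. Then*
$$\mathrm{Err}^*(p)\le C\ell^2\Big(r+\frac{N}{nrp}\Big)+\frac{C\,H(v^*)}{np}.$$

The last term accounts for the unknown source. Since $H(v^*)\le\log n$, it vanishes as $n\to\infty$ with $p$ fixed.

**Corollary 1 (cube-root law).** *For every $G$ and every $p\le1/2$,*
$$\mathrm{Err}^*(p)\le Cp^{-1/3}\log^2(1/p)+\frac{C\log n}{np}.$$
*Suppose moreover that $|\mathcal N_v(k)|\ge\min\{n,\kappa k^d\}$ for all $v$ and all integers $k\ge1$, where $d\ge1$ and $\kappa>0$. Then $p^{-1/3}$ can be replaced by $p^{-1/(d+2)}$, with $C$ depending also on $\kappa$ and $d$.*

The lower bounds use the following trees. Let $1\le r\le B\le2^r$ be integers. A *unit* is a path on $r$ vertices whose last vertex is joined to the root of a binary tree with $B-r$ vertices and height less than $r$. An *$(r,B)$-chain* is obtained by joining the paths of several units end to end, forming a *spine*. All rates equal 1, and the source is known to be the first vertex of the spine.

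A chain with $n$ vertices has degrees at most 3 and is covered by $N=n/B$ neighborhoods of radius $r$. When $B=r$, it is a path.

**Theorem 3.**

1. *If $p\le c$, then on a path with $n\ge6p^{-2/3}$ vertices, unit rates and the source at one end, $\mathrm{Err}^*(p)\ge cp^{-1/3}$.*
2. *On an $(r,B)$-chain with $r\ge C$ and $n\ge3rB$, at the testing rate $p=1/(r^2B)$,*
$$cr\le\mathrm{Err}^*(p)\le Cr\log^2(1/p).$$

Item 1 shows that the exponent $1/3$ is optimal. Item 2 shows that the dependence of Theorem 2 on the covering number is optimal up to the logarithmic factor.

**Remark 1.** For small $p$, there is a non-SI cascade on a long path that satisfies $\mathcal N_{v^*}(t/2)\subseteq\mathcal C(t)\subseteq\mathcal N_{v^*}(t)$ for all $t$ and has $\mathrm{Err}^*(p)\ge cp^{-1/2}$; see Appendix D. Hence Corollary 1 cannot be derived from speed bounds such as [1, Proposition 1].

### B. Lattices

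Consider the cascade on $\mathbb Z^d$, $d\ge2$, with unit rates and the source at the origin. Tests are taken, and errors are averaged, in the box $U_m=\{w:\|w\|_\infty\le m\}$. Let $\mu$ be the time constant, which is the norm on $\mathbb R^d$ satisfying $\mu(x)=\lim_k\mathbb E\,T(0,kx)/k$ for $x\in\mathbb Z^d$ [17].

**Theorem 4.** *Suppose that $\chi\in(0,1)$ and $C_\chi<\infty$ satisfy*
$$\mathbb E|T(0,x)-\mu(x)|\le C_\chi\|x\|^\chi\qquad\text{for all }x\in\mathbb Z^d.\tag{1}$$
*Then for $p\le1/2$, with $C$ depending on $d,\chi,C_\chi,\epsilon$,*
$$\limsup_{m\to\infty}\mathrm{Err}^*(p)\le Cp^{-\frac{2\chi}{(d+1)(1+\chi)}}\log^2(1/p).$$

Kesten [18] proved that $\operatorname{Var}T(0,x)\le C\|x\|$. Alexander [19] proved that $0\le\mathbb E\,T(0,x)-\mu(x)\le C\|x\|^{1/2}\log(2+\|x\|)$. Hence (1) holds for every $\chi>1/2$, and the bound is unconditionally $p^{-2/(3d+3)-o(1)}$.

In the plane this is $p^{-2/9-o(1)}$, whereas Corollary 1 gives the exponent $1/4$ for quadratic growth. The conjectured planar value $\chi=1/3$ [17] would give the exponent $1/6$. We do not prove a matching lower bound on lattices.

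### C. Efficient and adaptive procedures

**Theorem 5.** *Let $C\log^2n\le r\le n$. Suppose that every neighborhood of radius $r$ has at least $B$ vertices, and that $pr^2B\ge C\log^3n$. For every source, with probability at least $1-n^{-2}$, the lens scan satisfies*
$$\mathcal C(t-Cr)\setminus\mathcal N_{v^*}(r^2)\subseteq\widehat{\mathcal C}(t)\subseteq\mathcal C(t)\qquad\text{in all rounds }t.$$
*If the source is known, adding $\{w:\widetilde T(v^*,w)+r\le t\}$ to the output removes the exceptional set $\mathcal N_{v^*}(r^2)$.*

One can always take $B=r$. The conditions then hold for $r=\lceil C(p^{-1/3}\log n+\log^2n)\rceil$, provided that this is at most $n$.

**Theorem 6.**

1. *Let the source be known, let $C\log^2n\le r\le n$, and let $V$ be covered by $N$ neighborhoods of radius $r$. The sentinel procedure can be run with a total budget of $C(Nr^{-1}\log^4n+\log^2n)$ tests. With probability at least $1-n^{-2}$, it satisfies*
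$$\mathcal C(t)\subseteq\widehat{\mathcal C}(t)\subseteq\mathcal C(t+Ar)\qquad\text{in all rounds }t,\tag{2}$$
*where $A=4\gamma+1$.*
2. *For every $A\ge1$ there is $A'$ with the following property. On an $(r,B)$-chain with $n\ge A'rB$, every adaptive procedure that satisfies (2) with probability at least $1-n^{-2}$ needs a budget of at least $N/(A'r)$ tests, where $N=n/B$.*

A maximal set of vertices at pairwise distances greater than $r$ gives a cover with $N\le2n/r$. So, up to logarithmic factors, $1+n/r^2$ adaptive tests suffice on every network, however long the cascade lasts.

## V. Conclusion

We determined the worst-case accuracy with which an SI cascade can be tracked in large networks of bounded degree, up to logarithmic factors. We did the same for the number of adaptive tests when the source is known. Three questions remain. Can the factor $\log^2(1/p)$ be removed? Is there a polynomial-time tracker that avoids the powers of $\log n$? Is the exponent in Theorem 4 sharp in the plane when $\chi$ is the true fluctuation exponent?

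## Appendix A. Proof of Theorem 1

Let $\mathbf Y$ be the sequence of all signals, ordered first by round and then by vertex. Let $q_{w,t}$ be the probability that $w\in\mathcal C(t)$, given the signals preceding $Y_w(t)$. By the chain rule,
$$I(\sigma;\mathbf Y)=p\sum_{w,t}\mathbb E\,j(q_{w,t}),\qquad j(q)=h_2(\epsilon+(1-2\epsilon)q)-h_2(\epsilon),$$
where $h_2$ is the binary entropy. The function $j$ is concave, symmetric about $1/2$ and positive on $(0,1)$. It vanishes at 0 with finite slope. It is therefore comparable to $\min\{q,1-q\}$, and
$$cp\,\mathcal S\le I(\sigma;\mathbf Y)\le Cp\,\mathcal S,\qquad\text{where }\mathcal S=\sum_{w,t}\mathbb E\min\{q_{w,t},1-q_{w,t}\}.\tag{3}$$

*Upper bound.* Thresholding $q_{w,t}$ at $1/2$ gives a tracker with error $\mathcal S/n$. Given any $\hat\sigma$, take it conditionally independent of $\mathbf Y$ given $\sigma$. Write $\mathbb P_s$ for the law of the signals when the infection rounds equal $s$. Then
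$$I(\sigma;\mathbf Y)=I(\hat\sigma;\mathbf Y)+I(\sigma;\mathbf Y\mid\hat\sigma)\le I(\sigma;\hat\sigma)+\mathbb E\,\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\hat\sigma}).$$
The product measures $\mathbb P_\sigma$ and $\mathbb P_{\hat\sigma}$ differ in $\|\sigma-\hat\sigma\|_1$ factors. Each of these contributes $p(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}$ to the divergence. Minimizing over $\hat\sigma$ and using (3) gives $\mathcal S/n\le C\Psi(p)$.

*Lower bound.* Take a tracker with finite error, and set $\widehat{\mathcal C}(-1)=\mathcal C(-1)=\emptyset$. The set $\widehat{\mathcal C}(t-1)$ uses only signals preceding $Y_w(t)$. Hence
$$\mathcal S\le\sum_{t\ge0}\mathbb E\,|\widehat{\mathcal C}(t-1)\,\triangle\,\mathcal C(t)|\le n(\mathrm{Err}+1),$$
where the second inequality holds because each vertex joins the cascade once.

Let $\hat\sigma_w$ be the number of rounds $t\ge0$ with $w\notin\widehat{\mathcal C}(t)$. Then $\mathbb E\|\sigma-\hat\sigma\|_1\le n\,\mathrm{Err}$. By data processing and (3), $I(\sigma;\hat\sigma)\le Cpn(\mathrm{Err}+1)$. Thus $\Psi(p)\le C(\mathrm{Err}+1)$. ∎

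## Appendix B. Preliminary estimates

**Lemma 1.** *Fix the source. There are constants $a,b>0$ such that the following hold.*

1. *For every path $P$ and every $s\ge0$, $\mathbb P(X(P)\ge s)\le2^{|P|}e^{-\lambda_{\min}s/2}$.*
2. *Fix $w$ and $k\ge1$. With probability at least $1-Ce^{-ck}$, if $w$ has a $k$-th ancestor $u$, then $\tau_w-\tau_u>ak$ and, for every integer $r\ge1$, the tree path from $u$ to $w$ contains at least $bk/r$ vertices at pairwise distances greater than $2r$.*
3. *If $f:\mathbb R^E\to\mathbb R$ is 1-Lipschitz, then $\operatorname{Var}f(X)\le C$ and $\mathbb P(|f(X)-\mathbb Ef(X)|\ge s)\le Ce^{-cs}$.*

*Proof.* Item 1 is a Chernoff bound with parameter $\lambda_{\min}/2$. The law of $X$ satisfies a Poincaré inequality with constant $4/\lambda_{\min}^2$, and Item 3 consists of this inequality and the exponential concentration that it implies [20].

For Item 2, a fixed path with $k$ edges has weight at most $ak$ with probability at most $(\lambda_{\max}ak)^k/k!\le(e\lambda_{\max}a)^k$. Take $a=1/(e^2\Delta\lambda_{\max})$. Except with probability $e^{-k}$, every path with $k$ edges ending at $w$ then has weight greater than $ak$.

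Choose $b$ with $(2\Delta)^{3b}=e^{\lambda_{\min}a/4}$. By Item 1 and a union bound, except with probability $2e^{-\lambda_{\min}ak/4}$, every $u'\in\mathcal N_w(3bk)$ has $T(u',w)\le ak$.

On both events, $T(u,w)=\tau_w-\tau_u>ak$, and so $\operatorname{dist}(u,w)>3bk$. Choose vertices of the tree path at distances $0,\,2r+1,\,2(2r+1),\dots$ from $w$. There are at least $3bk/(2r+1)\ge bk/r$ of them. ∎

The next lemma bounds the cost of recording a slowly varying sequence at a few positions.

**Lemma 2.** *Let $y_1,\dots,y_N$ be random integers, let $y_0=0$, and let $S\subseteq\{1,\dots,N\}$ be random. For every real $s\ge2$, the variable $M=(S,(y_i)_{i\in S})$ satisfies*
$$H(M)\le\mathbb E|S|\log(3s^2)+\frac1s\Big(2N+\sum_{i=1}^N\mathbb E|y_i-y_{i-1}|\Big).$$

*Proof.* Encode $M$ by $N$ symbols. The $i$-th symbol is $*$ if $i\notin S$. Otherwise it is $y_i-y_{i'}$, where $i'$ is the preceding element of $S\cup\{0\}$. Give $*$ the mass $1-1/s$, and give each integer $k$ the mass $e^{-|k|/s}/(3s^2)$.

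These masses sum to at most 1, so $H(M)$ is at most the expected negative logarithm of the product of the masses of the symbols. Now use $-\log(1-1/s)\le2/s$ and the triangle inequality. ∎

The last lemma says that a short description of the weights can be made independent of them by a small perturbation.

**Lemma 3.** *Let $M$ be a discrete variable, jointly distributed with $X$, such that $H(M)\le H_0$ for some $H_0>0$. On an enlarged probability space there is $X'$, distributed as $X$ and independent of $M$, with*
$$\mathbb E\|X-X'\|^2\le CH_0\log(2+n/H_0).$$

*Proof.* Write $X_e=(\xi_{e,1}^2+\xi_{e,2}^2)/(2\lambda_e)$, where $\xi$ is a standard Gaussian vector. Talagrand's inequality [13] states that any law can be coupled with the standard Gaussian law so that the mean squared distance is at most twice its relative entropy with respect to the Gaussian.

Apply this to the law of $\xi$ given each value of $M$. We obtain a standard Gaussian vector $\xi'$, independent of $M$, with $\mathbb E\|\xi-\xi'\|^2\le2I(\xi;M)\le2H_0$. Define $X'$ from $\xi'$ by the same formula. For real $z,z'$ and $s>0$,
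$$(z^2-z'^2)^2\le4s(z-z')^2+z^4\mathbf 1\{z^2>s\}+z'^4\mathbf 1\{z'^2>s\}.$$
Summing over coordinates gives $\mathbb E\|X-X'\|^2\le C(sH_0+ne^{-s/4})$. Take $s=4\log(2+n/H_0)$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### A. Reconstruction from checkpoints

In the following proposition, $M$ records checkpoints and their infection times. The quantity $F_w(x)$ is the arrival time at $w$ from the checkpoints when the weights are $x$. The checkpoints may depend on $X$ in any way.

**Proposition 1.** *Fix the source, and let $K,L\ge1$ and $H_0>0$. Let $M$ be discrete with $H(M)\le H_0$. Suppose that $M$ determines functions $F_w:\mathbb R^E\to\mathbb R$, $w\in V$, each a minimum of finitely many functions $x\mapsto\theta+x(P)$ with $\theta\in\mathbb R$ and $|P|\le L$.*

*Suppose also that there are random paths $P_w$ with $|P_w|\le L$, and random numbers $\delta_w\ge0$, such that almost surely no edge lies on more than $K$ of the paths $P_w$, and*
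$$\tau_w\le F_w(X),\qquad F_w(x)\le\tau_w+\delta_w+x(P_w)-X(P_w)\quad\text{for all }x\text{ and }w.\tag{4}$$
*Then some function $\hat\tau$ of $M$ satisfies*
$$\mathbb E\|\tau-\hat\tau\|_1\le6\sum_w\mathbb E\delta_w+Cn\sqrt L+C\sqrt{nKL\,H_0\log(2+n/H_0)}.$$

We would like to compare $F(X)$ with $F(X')$, where $X'$ comes from Lemma 3. The difficulty is that under $X'$ many optimal paths could share an edge, which would magnify the perturbation. We prevent this by first raising the weights of heavily used edges.

*Proof.* Put $\delta=\sum_w\delta_w$ and $\Gamma=\sqrt{nKL}$. The vector $\sum_w\mathbf 1_{P_w}$ has entries at most $K$ and sum at most $nL$, so its norm is at most $\Gamma$.

Fix $\eta>0$. Given $M$, the function $\Phi=\sum_wF_w$ is concave and Lipschitz. Define
$$\Pi(x)=\arg\max_y\Big\{\Phi(y)-\frac{\|y-x\|^2}{2\eta}\Big\},\qquad\bar F_w=F_w\circ\Pi.$$
We use two standard properties of this proximal map [14]. Both $\Pi$ and $\Pi-\mathrm{Id}$ are 1-Lipschitz. Also, $(\Pi(x)-x)/\eta$ is a supergradient of $\Phi$ at $\Pi(x)$. By the sum rule for finite concave functions,
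$$\frac{\Pi(x)-x}{\eta}=\sum_wg_w,\tag{5}$$
where $g_w$ is a supergradient of $F_w$ at $\Pi(x)$. Each $g_w$ is a convex combination of indicator vectors of paths, so its entries are nonnegative.

Take $X'$ from Lemma 3, and put $\zeta=\Pi(X)-X$ and $\zeta'=\Pi(X')-X'$.

*Step 1: $\bar F(X)$ is close to $\tau$.* By (5), $\zeta\ge0$. Since $F_w$ is nondecreasing, (4) gives
$$\tau_w\le F_w(X)\le\bar F_w(X)\le\tau_w+\delta_w+\zeta(P_w).$$
Summing over $w$ and using the definition of $\Pi$, we find
$$\frac{\|\zeta\|^2}{2\eta}\le\Phi(\Pi(X))-\Phi(X)\le\|\bar F(X)-\tau\|_1\le\delta+\Gamma\|\zeta\|\le\delta+\eta\Gamma^2+\frac{\|\zeta\|^2}{4\eta}.$$
It follows that
$$\|\zeta\|^2\le4\eta(\delta+\eta\Gamma^2),\qquad\|\bar F(X)-\tau\|_1\le2(\delta+\eta\Gamma^2).\tag{6}$$

*Step 2: $\bar F(X)$ is close to $\bar F(X')$.* Let $y$ be the coordinatewise absolute value of $\Pi(X')-\Pi(X)$, so $\|y\|\le\|X-X'\|$. Take the vectors $g_w$ in (5) at $x=X$. They are nonnegative supergradients, so
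$$(\bar F_w(X')-\bar F_w(X))_+\le\langle g_w,y\rangle.$$
The sum of the right side over $w$ is at most $\|\zeta\|\,\|X-X'\|/\eta$. Exchanging $X$ and $X'$ bounds the negative parts in the same way, with $\zeta'$ in place of $\zeta$. Since $\|\zeta'\|\le\|\zeta\|+\|X-X'\|$, we obtain
$$\|\bar F(X)-\bar F(X')\|_1\le\frac{(2\|\zeta\|+\|X-X'\|)\,\|X-X'\|}{\eta}\le\frac{\|\zeta\|^2+2\|X-X'\|^2}{\eta}.\tag{7}$$

*Step 3: $\bar F(X')$ is concentrated given $M$.* Each $\bar F_w$ is $\sqrt L$-Lipschitz and is determined by $M$, while $X'$ is independent of $M$. Let $\hat\tau_w=\mathbb E[\bar F_w(X')\mid M]$. Lemma 1(3) gives
$$\mathbb E\|\bar F(X')-\hat\tau\|_1\le Cn\sqrt L.\tag{8}$$

Combining (6), (7) and (8),
$$\mathbb E\|\tau-\hat\tau\|_1\le6\,\mathbb E\delta+6\eta\Gamma^2+\frac2\eta\,\mathbb E\|X-X'\|^2+Cn\sqrt L.$$
Apply Lemma 3 and choose $\eta=\sqrt{H_0\log(2+n/H_0)}/\Gamma$. ∎

### B. Proof of Theorem 2

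First fix the source. Put $L=r^2$ and $K=\lceil nr/N\rceil$. Since $n/(2\Delta^r)\le N\le n$, we have $\log r\le\ell\le Cr$ and $K\le2e^\ell$.

*Cells.* Assign each vertex to one covering neighborhood that contains it. This partitions $V$ into at most $N$ nonempty cells $V_i$, with $V_i\subseteq\mathcal N_{o_i}(r)$ for some center $o_i$. Let $\omega_i=\max_{u\in V_i}T(o_i,u)$. By Lemma 1(1),
$$\mathbb P(\omega_i\ge s)\le2(2\Delta)^re^{-\lambda_{\min}s/2}.$$
Since $K\le2e^{Cr}$, there is a constant $C_1$ such that
$$\mathbb E(\omega_i-C_1r)_+\le1/K.\tag{9}$$

Call two cells adjacent if an edge joins them. Number the cells in depth-first order along a spanning tree of this adjacency graph, starting from the cell of $v^*$. Centers of adjacent cells are within distance $2r+1$, so $\sum_{i\ge2}\operatorname{dist}(o_{i-1},o_i)\le CNr$.

Let $y_i=\lceil r^{-1}\max_{u\in V_i}\tau_u\rceil$ and $y_0=0$. We have $|ry_i-\tau_{o_i}|\le r+\omega_i$ and $\tau_{o_1}\le\omega_1$. Also, $\mathbb E\,T(u,u')\le\operatorname{dist}(u,u')/\lambda_{\min}$ for all $u,u'$. Together with (9), these bounds give
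$$\sum_i\mathbb E|y_i-y_{i-1}|\le CN.\tag{10}$$

*Checkpoints.* We define three sets of vertices. The first limits the number of routes through an edge, and the other two limit the lengths of the routes.

Start with $\mathcal T$. While at least $K$ vertices remain, choose a deepest vertex whose remaining subtree has at least $K$ vertices. Put this vertex in $A_1$ and delete its subtree. Then $|A_1|\le n/K\le N/r$, and every component of $\mathcal T-A_1$ has fewer than $K$ vertices.

Independently of $X$, select each cell independently with probability $\rho=\min\{1,\ell/(br)\}$. Let $A_2$ be the union of the selected cells.

Let $A_3$ consist of the vertices $w$ of depth at least $L$ such that neither $w$ nor any of its $L$ nearest ancestors is in $A_2$. By Lemma 1(2), except with probability $Ce^{-cr^2}$, these $L+1$ vertices meet at least $br$ cells. Since $\ell\le Cr$,
$$\mathbb P(w\in A_3)\le Ce^{-cr^2}+(1-\rho)^{br}\le Ce^{-\ell}.$$
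Therefore $\mathbb E|A_3|\le CN/r$.

*The description.* Let $S$ index the cells that meet $A_1\cup A_2\cup A_3$, and let $M=(S,(y_i)_{i\in S})$. The bounds above give $\mathbb E|S|\le CN\ell/r$. By (10) and Lemma 2 with $s=r$,
$$H(M)\le H_0:=CN\ell^2/r,\qquad\text{and}\qquad\log(2+n/H_0)\le C\ell.$$

Call $u$ *marked* if $u=v^*$ or if $u\in V_i$ for some $i\in S$. Put $\theta(v^*)=0$, and put $\theta(u)=ry_i$ for every other marked $u\in V_i$. Define
$$F_w(x)=\min\{\theta(u)+x(P):\ u\text{ is marked},\ P\text{ joins }u\text{ to }w,\ |P|\le L\}.$$
These functions are determined by $M$. Since $\theta(u)\ge\tau_u$, we have $F_w(X)\ge\tau_w$.

*The paths.* Let $\pi(w)$ be the first vertex of $\{v^*\}\cup A_1\cup A_2\cup A_3$ on the tree path from $w$ to the source, possibly $w$ itself. This vertex is marked. Let $P_w$ be the tree path from $\pi(w)$ to $w$. The definition of $A_3$ ensures that $|P_w|\le L$. Thus $F_w$ is finite, and (4) holds with $\delta_w=\theta(\pi(w))-\tau_{\pi(w)}$.

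If $P_w$ contains the edge from a vertex $u$ to its parent, then $u$ and $w$ lie in the same component of $\mathcal T-A_1$. So each edge lies on at most $K$ paths, and each vertex equals $\pi(w)$ for at most $1+\Delta K$ vertices $w$.

If $\pi(w)\in V_i$, then $\delta_w\le r+2\omega_i$. By (9),
$$\sum_w\mathbb E\delta_w\le(1+2C_1)nr+2(1+\Delta K)\sum_i|V_i|\,\mathbb E(\omega_i-C_1r)_+\le Cnr.$$

*Conclusion.* Proposition 1 gives a function $\hat\tau$ of $M$ with
$$\mathbb E\|\tau-\hat\tau\|_1\le Cnr+C\sqrt{n\cdot\frac{nr}{N}\cdot r^2\cdot\frac{N\ell^3}{r}}\le Cnr\ell^{3/2}.$$
Setting $\hat\sigma_w=\lceil(\hat\tau_w)_+\rceil$ gives $\|\sigma-\hat\sigma\|_1\le\|\tau-\hat\tau\|_1+n$.

For a random source, carry out this construction for each value of $v^*$. Then $\hat\sigma$ is a function of $(v^*,M)$, so $I(\sigma;\hat\sigma)\le H(v^*)+H_0$. We have shown that
$$R\big(Cr\ell^{3/2}\big)\le\frac{CN\ell^2}{nr}+\frac{H(v^*)}{n}.$$
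Theorem 1 completes the proof. ∎

### C. Proof of Corollary 1

Every connected graph satisfies the growth condition with $d=\kappa=1$, so it suffices to prove the second statement.

Let $r=2\lceil p^{-1/(d+2)}\rceil$, and take a maximal set of vertices at pairwise distances greater than $r$. Their neighborhoods of radius $r$ cover $V$, and those of radius $r/2$ are disjoint. So Theorem 2 applies with
$$N=\min\big\{n,\ \lceil n/(\kappa(r/2)^d)\rceil\big\}.$$
For this choice, $\ell\le C\log r\le C\log(1/p)$ and $N/(nrp)\le Cr+1/(nrp)$. Since $\ell^2/r\le C$, the term $\ell^2/(nrp)$ is absorbed by $C\log n/(np)$. ∎

## Appendix D. Proofs of the lower bounds

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ such that on an $(r,B)$-chain, for every integer $k$ with $kr\ge C_0$ and $3kB\le n$,*
$$R\big(c_0\sqrt{kr}\big)\ge\frac1{6kB}.$$

*Proof.* Group consecutive units into segments of $k$ units. Group consecutive segments into $J=\lfloor n/(3kB)\rfloor\ge n/(6kB)$ disjoint triples. For $s\in\mathbb R^V$, let $\phi_j(s)$ be the mean of $s$ on the third segment of triple $j$ minus its mean on the first segment.

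The variable $\phi_j(\tau)$ depends only on the weights inside triple $j$, so these variables are independent. Moreover, $\phi_j(\tau)$ is the total weight of the $kr-1$ spine edges inside the middle segment plus an independent term. The $\mathrm{Gamma}(kr-1,1)$ density is at most $C/\sqrt{kr}$, so $h(\phi_j(\tau))\ge\log(c\sqrt{kr})$.

Suppose that $\mathbb E\|\sigma-\hat\sigma\|_1\le c_0n\sqrt{kr}$. We may take $\hat\sigma$ conditionally independent of $X$ given $\sigma$. The numbers $D_j=\mathbb E|\phi_j(\tau)-\phi_j(\hat\sigma)|$ satisfy
$$\sum_jD_j\le\frac{\mathbb E\|\tau-\hat\sigma\|_1}{kB}\le6J\big(c_0\sqrt{kr}+1\big).$$
A real variable with mean absolute value $D$ has differential entropy at most $\log(2eD)$. Hence $h(\phi_j(\tau)\mid\hat\sigma)\le\log(2eD_j)$. By independence and Jensen's inequality,
$$I(\sigma;\hat\sigma)=I(X;\hat\sigma)\ge\sum_jI(\phi_j(\tau);\hat\sigma)\ge J\log\frac{c\sqrt{kr}}{12e\,(c_0\sqrt{kr}+1)}.$$
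This is at least $J$ when $c_0$ is small and $C_0$ is large. ∎

*Proof of Theorem 3.* Since $R$ is nonincreasing, Lemma 4 and Theorem 1 give
$$\mathrm{Err}^*(p)\ge c\min\Big\{\sqrt{kr},\ \frac1{kBp}\Big\}-1.$$
For Item 1, take $r=B=1$ and $k=\lceil p^{-2/3}\rceil$. For the lower bound in Item 2, take $k=r$. The upper bound in Item 2 is Theorem 2 with $N=n/B$ and $H(v^*)=0$. ∎

*Proof of Remark 1.* Cut a path with at least $3k$ vertices into segments of $k=\lceil p^{-1/2}\rceil$ vertices, and put the source at one end. For each segment, draw an independent uniform number from $[1,2]$. Use it as the weight of every edge inside that segment and of the edge following it. The stated inclusions then hold.

The proof of Lemma 4 applies with $h(\phi_j(\tau))\ge\log k$, and gives $R(ck)\ge1/(6k)$ for large $k$. Now apply Theorem 1. ∎

*Proof of Theorem 6(2).* Suppose that the budget is $Q$. Let $\hat\sigma_w$ be the minimum of $2n$ and the first round in which $w\in\widehat{\mathcal C}(t)$. Given the internal randomness of the procedure, $\hat\sigma$ is determined by at most $Q$ binary outcomes. Hence $I(\sigma;\hat\sigma)\le Q\log2$.

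When (2) holds, $|\sigma_w-\hat\sigma_w|\le Ar+1+(\sigma_w-2n)_+$. Otherwise the difference is at most $2n+\sigma_w$. The time $\tau_w$ is a sum of fewer than $n$ unit exponentials, so $\mathbb E(\sigma_w-2n)_+\le C$ and $\mathbb E\sigma_w^2\le Cn^2$. By Cauchy–Schwarz on the failure event, $\mathbb E|\sigma_w-\hat\sigma_w|\le Ar+C$.

Apply Lemma 4 with $k=A''r$, where $A''$ is a large integer depending only on $A$. This gives $Q\ge n/(6A''rB)$ whenever $n\ge3A''rB$. Take $A'=6A''$. ∎

## Appendix E. Proof of Theorem 4

Fix $L\ge2$, and put $W=L^{(1+\chi)/2}$ and $\Theta=LW^{d-1}$. We first describe the infection times in the shell $U=U_m\setminus U_{m/2}$. Here $m\ge4L$ is real and sufficiently large in terms of $L$.

*The description.* For $z\in\mathbb R^d$, let
$$\Xi(z)=\mathbb Z^d\cap\bigcup_{s\in[L,2L]}\big(sz+[-W,W]^d\big).$$
For $w\in U$, the set $\Xi(w/m)$ has at least $c\Theta$ elements, each with sup norm at most $3L$.

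Independently of $X$, mark each vertex of $U_{2m}$ independently with probability $\min\{1,C\log\Theta/\Theta\}$. For $w\in U$, choose $x(w)$ uniformly among those $x\in\Xi(w/m)$ for which $w-x$ is marked. If there is no such $x$, call $w$ exceptional. For large $C$, this has probability at most $1/\Theta$. Given that $w$ is not exceptional, $x(w)$ is uniform on $\Xi(w/m)$ by symmetry.

Record $\sigma_u$ at all marked and exceptional vertices $u$. For nonexceptional $w$, use the estimate
$$\hat\tau_w=\sigma_{w-x(w)}+\mu(w)-\mu(w-x(w)).$$
For exceptional $w$, use $\hat\tau_w=\sigma_w$.

Apply Lemma 2 with $s=\Theta$ along a Hamiltonian path of $U_{2m}$. It shows that the record has entropy at most $Cm^d\Theta^{-1}\log^2L$. The marks and the choices $x(w)$ are independent of $X$, so this also bounds the information that $\hat\tau$ carries about $X$.

*The distortion.* Let $\nu_x(w)=\mathbf 1\{x\in\Xi(w/m)\}/|\Xi(w/m)|$ for $w\in U$, and let $\nu_x(w)=0$ for $w\notin U$. Define
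$$e(w,x)=\tau_w-\tau_{w-x}-\mu(w)+\mu(w-x).$$
Since $|e|=2e_+-e$,
$$\sum_{w\in U}\mathbb E|\tau_w-\hat\tau_w|\le|U|+\sum_{w,x}\nu_x(w)\big(2\,\mathbb E\,e(w,x)_+-\mathbb E\,e(w,x)\big).\tag{11}$$

We first bound the positive part. The triangle inequality for $T$ gives
$$e(w,x)_+\le|T(w-x,w)-\mu(x)|+\beta(w,x),$$
where $\beta(w,x)=\mu(x)+\mu(w-x)-\mu(w)\ge0$. By (1), the first term has mean at most $CL^\chi$.

Write $w=mz$. Since $\beta(w,\cdot)$ is convex, its maximum on $\Xi(z)$ is at most its maximum over the points $sz+y$ with $s\in\{L,2L\}$ and $y\in\{-W,W\}^d$. At such a point,
$$\begin{aligned}\beta(w,sz+y)&=s\big[\mu(z+y/s)-\mu(z)\big]+(m-s)\big[\mu(z-y/(m-s))-\mu(z)\big]\\&\le s\big[\mu(z+y/s)+\mu(z-y/s)-2\mu(z)\big].\end{aligned}$$
The inequality uses $m-s\ge s$ and the monotonicity of difference quotients of a convex function.

The last bracket is nonnegative and continuous in $z$. For any Lipschitz function $\varphi$ on $\mathbb R$ and $t>0$,
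$$\int_{u_0}^{u_1}\big[\varphi(u+t)+\varphi(u-t)-2\varphi(u)\big]du=\Big(\int_{u_1}^{u_1+t}-\int_{u_0}^{u_0+t}\Big)\big[\varphi(u)-\varphi(u-t)\big]du\le2\operatorname{Lip}(\varphi)\,t^2.$$
Applying this along lines parallel to $y$ shows that the integral of the bracket over $[-1,1]^d$ is at most $CW^2/L^2$. By convergence of Riemann sums, for large $m$,
$$\sum_{w\in U}\ \max_{x\in\Xi(w/m)}\beta(w,x)\le Cm^dW^2/L=Cm^dL^\chi.$$

We next bound the mean in (11). Let $g(w)=\mathbb E\tau_w-\mu(w)$, which is $O(m^\chi)$ on $U_{2m}$ by (1). Summation by parts gives
$$\sum_{w,x}\nu_x(w)\,\mathbb E\,e(w,x)=\sum_{w,x}g(w)\big[\nu_x(w)-\nu_x(w+x)\big].\tag{12}$$
For each $x'$, the set $\{z:x'\in\Xi(z)\}$ is convex. So $\nu_x(w)$ is determined by the membership of $w/m$ in $O_L(1)$ convex sets, including the two cubes that define $U$.

Along any progression $w+x\mathbb Z$ with $x\ne0$, membership in a convex set changes at most twice. For $\|x\|_\infty\le3L$, only $O_L(m^{d-1})$ such progressions meet $U_{2m}$. Hence (12) has $O_L(m^{d-1})$ nonzero terms and equals $O_L(m^{d-1+\chi})=o(m^d)$. It follows that (11) is at most $Cm^dL^\chi$ for all $m\ge m_0(L)$.

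*Conclusion.* Decompose $U_m$ into the shells with outer radii $m,m/2,m/4,\dots$ and a core of radius less than $m_0(L)$. Use the above description in each shell and the estimate 0 in the core, and round the estimates to nonnegative integers. Summing the distortions and the entropies gives
$$\limsup_{m\to\infty}\Psi(p)\le C\Big(L^\chi+\frac{\log^2L}{p\,\Theta}\Big).$$
Since $L^\chi\Theta=L^{(d+1)(1+\chi)/2}$, the result follows from Theorem 1 on taking $L=2p^{-2/((d+1)(1+\chi))}$. ∎

## Appendix F. Proofs of Theorems 5 and 6(1)

### A. A good event

Fix the source. Let $T^\circ(u,w)$ be defined like $\widetilde T(u,w)$, but with the true weights $X$. When finite, it is a $\sqrt{2L}$-Lipschitz function of $X$ with the same law as $\widetilde T(u,w)$.

Choose the constant in the definition of $L$ small, then $\gamma$ large, and finally the constant in $r\ge C\log^2n$ large. We may then assume that $n$ is large, that $L\ge2r$, and that $a\lfloor L/2\rfloor\ge(\gamma+2)r$. By Lemma 1 and a union bound, the following hold with probability at least $1-n^{-3}$:

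- $|T^\circ(u,w)-\widetilde T(u,w)|\le r$ whenever these quantities are finite.
- Any two vertices within distance $r$ are joined by a path $P$ with $|P|\le r$ and $X(P)\le\gamma r$.
- The conclusion of Lemma 1(2) holds for every $w$ and for $k\in\{\lfloor L/2\rfloor,L\}$.

We work on this event. Since $T\le T^\circ$,
$$\tau_w\le\tau_u+\widetilde T(u,w)+r\qquad\text{for all }u,w.\tag{13}$$
Suppose that $u$ is $w$ or one of its $L$ nearest ancestors, and let $u'\in\mathcal N_u(r)$ and $w'\in\mathcal N_w(r)$. Joining $u'$ and $w'$ to the tree path from $u$ to $w$ gives a walk with at most $2L$ edges. Therefore
$$\widetilde T(u',w')\le\tau_w-\tau_u+(2\gamma+1)r.\tag{14}$$
Finally, $\max_w\tau_w\le\gamma r\lceil n/r\rceil\le n^2$.

### B. Proof of Theorem 5

Condition on $X$ and $\widetilde X$. A score is a sum of $r|\Lambda(v,w)|$ independent signals. By a Chernoff bound, if all of them come from infected vertices, the score is positive except with probability $e^{-cpr|\Lambda(v,w)|}$. If none of them does, the score is negative with the same guarantee.

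There are at most $2n^4$ triples. With a large constant in the firing rule, these implications hold for all triples satisfying its size condition, except with probability $n^{-3}$.

*No false positives.* If $(v,w,\theta)$ fires, then some $u\in\Lambda(v,w)$ has $\tau_u\le\theta+\widetilde T(v,u)+2r$. By (13) and the definition of the lens,
$$\tau_w\le\theta+\widetilde T(v,w)+(5\gamma+3)r\le\theta+\widetilde T(v,w)+6\gamma r.$$
Thus $\widehat{\mathcal C}(t)\subseteq\mathcal C(t)$.

*Small delay.* Let $w$ have depth at least $L$, as is the case when $w\notin\mathcal N_{v^*}(r^2)$. Let $v$ be its $L$-th ancestor, and let $\theta=\sigma_v$. By (13), all signals in $Z(v,w,\theta)$ come from infected vertices.

If $u$ is within distance $r$ of the tree path from $v$ to $w$, then (14) and (13) give
$$\widetilde T(v,u)+\widetilde T(u,w)\le\tau_w-\tau_v+(4\gamma+2)r\le\widetilde T(v,w)+5\gamma r,$$
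so $u\in\Lambda(v,w)$. By Lemma 1(2), the lens therefore contains at least $bL/r$ disjoint neighborhoods of radius $r$. Hence $pr|\Lambda(v,w)|\ge bpLB$. This meets the size condition when the constant in $pr^2B\ge C\log^3n$ is large.

So the triple fires. By (14), $\theta+\widetilde T(v,w)+6\gamma r\le\tau_w+Cr$, which proves the delay bound.

If the source is known, the added vertices are infected by (13). Every vertex of depth at most $L$ is added within $Cr$ rounds of its infection by (14). ∎

### C. Proof of Theorem 6(1)

Let $k=\lfloor L/2\rfloor$, and consider $w$ of depth greater than $L$. The tree path between its $k$-th and $2k$-th ancestors contains at least $bk/r$ vertices at pairwise distances greater than $2r$. These vertices are covered by distinct centers. So, except with probability $n^{-3}$, for every such $w$ there are a sentinel $v$ and a vertex $u$ among the $L$ nearest ancestors of $w$ with
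$$\operatorname{dist}(u,v)\le r,\qquad\tau_w-\tau_u\ge ak\ge(\gamma+2)r.\tag{15}$$

Except with probability $n^{-3}$, there are at most $C(Nr^{-1}\log^3n+\log n)$ sentinels. If there are more, we perform no tests. Each sentinel is checked at most $4\gamma+2$ times, so the budget is always respected. Except with a further probability $n^{-3}$, fewer than half of the tests are wrong in every check. We work on all of these events.

A stamped sentinel has had a correct positive test, so $\theta(v)\ge\tau_v$. By (13),
$$f_t(w)\ge\tau_w-r\qquad\text{for all }w\text{ and }t.\tag{16}$$
In particular, a sentinel $v$ is checked only at times $t\ge\tau_v-(4\gamma+1)r$. At most $4\gamma+1$ of its checks therefore begin before time $\tau_v$.

We claim that
$$f_t(w)\le\tau_w+4\gamma r\qquad\text{for all rounds }t\ge\tau_w,\tag{17}$$
and that every sentinel $w$ receives a stamp $\theta(w)\le\tau_w+2r$. We prove both claims by induction on the order of infection.

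If $w$ has depth at most $L$, then (17) follows from (14) and $\theta(v^*)=0$. Otherwise, take $u$ and $v$ as in (15). Then $\tau_v\le\tau_u+\gamma r<\tau_w$. By induction, $\theta(v)\le\tau_u+(\gamma+2)r\le\tau_w$. For $t\ge\tau_w$, (14) now gives
$$f_t(w)\le\theta(v)+\widetilde T(v,w)\le\tau_w+(3\gamma+3)r\le\tau_w+4\gamma r.$$

Suppose in addition that $w$ is a sentinel, and let $t$ be the first multiple of $r$ with $t\ge\tau_w$. If $w$ is not yet stamped, then $w\in\widehat{\mathcal C}(t)$ by (17), and $w$ has at least one check left. It is infected throughout this check, so it receives the stamp $t+r$. In either case $\theta(w)\le\tau_w+2r$, which completes the induction.

Finally, (17) gives $\mathcal C(t)\subseteq\widehat{\mathcal C}(t)$, and (16) gives $\widehat{\mathcal C}(t)\subseteq\mathcal C(t+(4\gamma+1)r)$. The total failure probability is at most $4n^{-3}\le n^{-2}$. ∎
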